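# Limits of Gain-Based Scheduling for Many Gaussian Linear Regression Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $m$ independent Gaussian linear regression tasks of dimension $n$ that share a link carrying one constant-stepsize stochastic gradient update per iteration. Gatsis proposed to schedule the task with the best performance gain and left the analysis of this rule open. We study the best exponent $\Gamma$ for which the total excess cost after $T$ iterations decays as $e^{-\Gamma T/m}$, down to a constant floor. We let $m\to\infty$ with the dimension and batch size fixed, and with stepsizes and covariance eigenvalues in a fixed positive range. The optimal exponent over all schedulers is $\frac2n\log m+O(1)$. Scheduling by the exact gain achieves only $(\frac{2}{n+2}+o(1))\log m$. For the practical rule that estimates the gain from the data, the exponent tends to $\log 9$, whatever the problem parameters. For scheduling by gradient magnitude it tends to zero. We also give a data-based rule that matches the exact gain to leading order, and one that is optimal up to $O(1)$ when the batch size is at least $n$.

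## I. Introduction

When several learning tasks share a network, a scheduler must decide which model to update at each step. Updates computed from random data vary in quality, so a scheduler that inspects them may do better than one that serves the tasks in turn. In wireless communication the analogous benefit is called multiuser diversity, and it grows with the number of users [3], [4].

Gatsis [1] introduced this problem for linear regression and proposed to select the update that lowers the cost the most. Since the cost is unknown, he also proposed an estimate of this gain from the current batch. In his experiments with two tasks, the estimate performs almost as well as the exact gain, and better than the gradient magnitude used in federated learning [5]. The theorems of [1] concern a single task, and guarantees for multiple tasks are left for future work. The follow-up [2] treats two agents working on one task.

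Greedy selection has also been studied in optimization. The exact gain and gradient magnitude rules are stochastic versions of the maximum improvement and Gauss–Southwell rules of block coordinate descent [6]. Related comparisons of greedy and random selection exist for Kaczmarz methods [7] and continual regression [8]. Those works update one model using fixed blocks or data sets. Here each task has its own model and draws a new random update at every iteration. We know of no earlier determination of the rate in this setting, either for the rules of [1] or for the best scheduler.

This paper asks how much of the available diversity those rules collect. For Gaussian data and $m\to\infty$, with the other parameters restricted as in Section II, we obtain the following exponents.

| Scheduler | Information used | Exponent $\Gamma$ |
|---|---|---|
| Best possible | true weights, or the batch alone if its size is at least $n$ | $\frac2n\log m+O(1)$ |
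| Exact gain [1] | true cost | $\frac2{n+2}\log m+O(\log\log m)$ |
| Distance gain, eq. (6) | batch alone | $\frac2{n+2}\log m+O(\log\log m)$ |
| Estimated gain [1] | batch alone | $\log9+o(1)$ |
| Gradient magnitude | batch alone | $O((\log m)^{-n})$ |

Thus the exponent of the exact gain rule can be improved by the asymptotic factor $(n+2)/n$ and by no more. The exponent of the practical rule can be improved by a factor of order $\log m$ at no extra computational cost. These results concern the speed of convergence and not the size of the noise floor.

Our optimal rule borrows the idea of proportional fair scheduling [4], which ranks users by relative benefit. The lower bound on the cost of the exact gain rule comes from counting pairs of tasks with nearly equal costs.

Section II formulates the problem, Section III contains the theorems and proofs, and Section IV compares the rules with round robin.

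## II. Problem Setup

### A. Model for each learning task

We use the data model of [1, Sec. IV]. A task has data
$$x\sim\mathcal N(0,H),\qquad y=x^Tw^*+\eta,$$
with $x\in\mathbb R^n$ and independent noise $\eta\sim\mathcal N(0,\sigma^2)$, $\sigma\ge0$. Its cost is $J(w)=\frac12\mathbb E(y-x^Tw)^2$. In terms of the error $e=w-w^*$, the excess cost is $\frac12e^THe$.

At each iteration the task receives $N\ge1$ new samples and forms
$$\hat J(w)=\frac1{2N}\sum_{i=1}^N(y_i-x_i^Tw)^2,\qquad g=\nabla\hat J(w),\qquad \hat H=\frac1N\sum_{i=1}^Nx_ix_i^T .$$
If the task is scheduled, $w$ becomes $w-\varepsilon g$. Otherwise $w$ is unchanged.

### B. Scheduling problem for multiple tasks

There are $m$ tasks, each with its own $H_j,w^{j*},\sigma_j,\varepsilon_j$. Samples are independent across tasks and iterations. We assume that all stepsizes $\varepsilon_j$ and all eigenvalues of the $H_j$ lie in $[1/\kappa,\kappa]$.

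**Throughout, $c$ and $C$ are positive constants depending only on $(n,N,\kappa)$, and $m\ge m_0(n,N,\kappa)$ is sufficiently large.** Logarithms are natural, and
$$a=n/2,\qquad \theta=(\log m)^{-2}.$$

A *scheduler* selects at most one task per iteration. It may use all past and current data, private randomness, and the true parameters. The total excess cost after $T$ iterations is
$$F_T=\sum_{j=1}^m\big[J^j(w_T^j)-J^j(w^{j*})\big].\tag{1}$$
Theorem 1 of [1] bounds the cost of one task by a geometric term plus a floor. The corresponding guarantee for $m$ tasks is
$$\mathbb EF_T\le K\big(e^{-\gamma T/m}F_0+1\big)\quad\text{for all $T$ and all initial weights.}\tag{2}$$
The *exponent* $\Gamma$ of a scheduler is the supremum of the $\gamma\ge0$ for which (2) holds with some finite $K$. It is zero if there is no such $\gamma$. The constant $K$ may depend on $\gamma$, on $m$ and on the tasks.

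### C. Scheduling rules

Each rule below computes a score for every task and schedules the largest score, breaking ties by index. The first three appear in [1].

$$\text{Exact gain:}\qquad J(w)-J(w-\varepsilon g).\tag{3}$$
$$\text{Estimated gain:}\qquad \varepsilon g^T\big(I-\tfrac\varepsilon2\hat H\big)g.\tag{4}$$
$$\text{Gradient magnitude:}\qquad \|g\|^2.\tag{5}$$
$$\text{Distance gain:}\qquad 4\varepsilon\hat J(w)-\varepsilon^2\|g\|^2.\tag{6}$$
$$\text{Power gain:}\qquad \|d\|^{2\theta}-\|d-\varepsilon g\|^{2\theta}.\tag{7}$$

In (7) we take either $d=e$, which requires the true weights, or $d=\hat H^{-1}g$, which requires $N\ge n$. Without noise the two choices agree.

Without noise, (6) equals $\|e\|^2-\|e-\varepsilon g\|^2$. This is the identity behind Polyak's stepsize [9], and the decrease in distance is the criterion of the omniscient teacher in [10].

## III. Analysis of the Scheduling Approaches

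### A. Reduction to random contractions

The *noiseless problem* is the same problem with all $\sigma_j=0$.

**Lemma 1 (Removing the noise).** *Consider one of the rules (3)–(7), and let $\gamma\ge0$.*

*(a) If the noiseless problem satisfies $\mathbb EF_T\le K_0e^{-\gamma T/m}F_0$ for all $T$ and all initial weights, then $\Gamma\ge\gamma$ at all noise levels.*

*(b) If the noiseless problem satisfies $\liminf_T\frac mT\mathbb E\log F_T\ge-\gamma$ from some initial weights, then $\Gamma\le\gamma$ at all noise levels.*

*Proof.* Let $f_T(e,t)$ be $\mathbb EF_T$ when the initial errors are $e=(e^1,\dots,e^m)$ and all noises are multiplied by $t$. For almost all inputs $x_i$, the scores are continuous and homogeneous in the errors and noises jointly. Hence $f_T(\Lambda e,\Lambda t)=\Lambda^2f_T(e,t)$ for $\Lambda>0$. Summing over the $m^T$ possible sequences of decisions gives $F_T\le(F_0+t^2)P_T$, with an integrable $P_T$ that does not depend on $(e,t)$.

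We claim that $f_T$ is continuous at every point $(e,0)$. Without noise, the score of a task with nonzero error is a nonconstant polynomial in Gaussian variables, or a strictly monotone function of one. It therefore has no atoms. Almost surely, at each iteration the best score belongs either to a single task, or only to tasks with zero error, whose updates change nothing. By induction over the iterations, the trajectory is almost surely continuous at $(e,0)$. Dominated convergence proves the claim.

For (b), suppose that (2) holds with exponent $\gamma'$. Apply it at $\Lambda e$, divide by $\Lambda^2$, and let $\Lambda\to\infty$. This gives $f_T(e,0)\le Ke^{-\gamma'T/m}F_0$, so $\gamma'\le\gamma$ by Jensen's inequality.

For (a), take $0<\gamma'<\gamma$, and choose $T_0$ with $K_0e^{-\gamma T_0/m}<\rho:=e^{-\gamma'T_0/m}$. By the claim and compactness, $f_{T_0}(e,t)\le\rho$ on $\{F_0=1\}$ for all small $t$. By homogeneity, $f_{T_0}(e,1)\le\rho F_0$ for all large $F_0$. The bound involving $P_{T_0}$ then gives $f_{T_0}(e,1)\le\rho F_0+K_1$ for all $e$. Iterating over blocks of length $T_0$, and using the bound involving $P_T$ on the last incomplete block, gives (2) with exponent $\gamma'$. ∎

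Unless noise is mentioned, we now work in the noiseless problem, where $g=\hat He$. Define the *size* $B$ of a task as follows:

- $B=\frac12e^THe$ for rule (3);
- $B=\frac{16}{27\varepsilon}\|e\|^2$ for rule (4);
- $B=\|e\|^2$ in all other cases.

The update of a task, if scheduled, multiplies its size by a random factor $M$. For rules (3), (4) and (6) we write the score as
$$G=B(1-D).$$
For (3) and (6) this means $D=M$. A task with $e=0$ has $B=G=0$, and we define its $M$ and $D$ using a fixed unit vector in place of $e$.

**Lemma 2 (A single update).** *The following hold uniformly in $e$.*

*(a) $M$ has no atoms, $\mathbb EM\le C$, and $\mathbb P(M\le t)\ge ct^a$ for $0<t\le1$.*

*(b) On $(0,3/4]$, $M$ has density at most $Ct^{a-1}$. Consequently $\mathbb P(M\le t)\le Ct^a$ for all $t>0$.*

*(c) For rule (4), $D\ge0$, $\mathbb ED\le C$, and $\mathbb P(D\le t)\ge ct^a$ for $0<t\le1$. Moreover,*
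$$1-M\ge\tfrac{16}{27}(1-D),\qquad \big|\sqrt M-\tfrac13\big|\le\tfrac43\sqrt D.\tag{8}$$

*Proof.* Scale $e$ so that $u=H^{1/2}e$ is a unit vector. Let $Z$ be the standard Gaussian $N\times n$ matrix with rows $(H^{-1/2}x_i)^T$. Then $g=H^{1/2}v/N$ with $v=Z^TZu$.

In an orthonormal basis starting with $u$, we have $v_1=\|Zu\|^2\sim\chi^2_N$. Given $Zu$, the other coordinates are independent $\mathcal N(0,v_1)$. So $v$ has density proportional to
$$v_1^{(N-n-1)/2}\exp\big(-\|v\|^2/(2v_1)\big),\qquad v_1>0.\tag{9}$$
The updated error is $\frac\varepsilon NH^{1/2}(v^\circ-v)$, where $v^\circ=\frac N\varepsilon H^{-1}u$. Thus $M$ is a quadratic form in $v-v^\circ$ with eigenvalues in $[c,C]$. Since $v_1^\circ\ge c$ and $\|v^\circ\|\le C$, the density (9) is at least $c$ on a ball of radius $c$ around $v^\circ$. This gives (a).

If $M\le3/4$, the triangle inequality gives $c\le\|v\|\le C$, and (9) is bounded on this set. The region $\{t_1<M\le t_2\}$ has volume at most $C(t_2^a-t_1^a)$. This gives (b).

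For (c), put $A=\varepsilon\hat H\succeq0$ and $h=e-\frac34Ae$. The score (4) is $\varepsilon^{-1}e^TA^2(I-A/2)e$. From the identity
$$1-\tfrac{27}{16}x^2\big(1-\tfrac x2\big)=\big(1-\tfrac34x\big)^2\big(1+\tfrac32x\big)$$
we get
$$D=h^T\big(I+\tfrac32A\big)h\big/\|e\|^2\ \ge\ \|h\|^2/\|e\|^2 .$$
In particular $\mathbb ED\le C$. The updated error is $-\frac13e+\frac43h$, which proves the second inequality in (8). The first follows from $1-M=e^TA(2I-A)e/\|e\|^2$ and
$$x(2-x)-x^2(1-x/2)=x(2-x)^2/2\ge0\qquad(x\ge0).$$

Finally, $\|A\|\le C\|Z\|_F^2$. Projecting the columns of $Z$ onto $Zu$ and onto its orthogonal complement gives $\|Z\|_F^2=\|v\|^2/v_1+S$, where $S\sim\chi^2_{(N-1)(n-1)}$ is independent of $v$. For a small enough constant $c'$, the event $\{\|v-\frac43v^\circ\|\le c'\sqrt t,\ S\le1\}$ implies $D\le t$. By (9), it has probability at least $ct^a$. ∎

We use the following conventions. Probabilities concerning one iteration are conditional on the past. The scheduled task is $j^*$, its quantities are $B_*,M_*,D_*,G_*$, and a prime denotes a value after the iteration. We ignore the absorbing state in which all sizes vanish.

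For $r>0$, let $\|B\|_r=(\sum_jB_j^r)^{1/r}$ and $\pi_j(r)=B_j^r/\|B\|_r^r$. Scheduling task $j$ multiplies $\|B\|_r$ by
$$\big(1-\pi_j(r)(1-M_j^r)\big)^{1/r}\le\exp\big(-\pi_j(r)(1-M_j^r)/r\big).\tag{10}$$
Each $\|B\|_r$ is comparable to the total excess cost, with factors that may depend on $m$ and $r$. Such factors do not affect $\Gamma$.

For upper bounds on $\Gamma$ we start with all $B_j=1$. The sizes then stay positive almost surely. The largest size is at least the geometric mean, so for every $r>0$,
$$\mathbb E\log\|B_T\|_r\ge-\frac1m\sum_{k<T}\mathbb E\log\frac1{M_{*,k}},\tag{11}$$
where $B_T$ is the vector of sizes at time $T$. By Lemma 1(b), it suffices to bound the long-run average of $\mathbb E\log(1/M_*)$.

### B. The best possible scheduler

**Theorem 1 (Optimal exponent).** *In the setting of Section II, every scheduler has $\Gamma\le\frac2n\log m+C$. Both versions of the power gain rule (7) have $\Gamma\ge\frac2n\log m-C$.*

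*Proof. Upper bound.* Let $Y=\max_j\log^+(1/M_j)$. Lemma 2(b) gives $\mathbb P(Y>y)\le Cme^{-ay}$, so
$$\mathbb EY\le y_m:=a^{-1}\log m+C,\qquad \mathbb EY^2\le C\log^2m.\tag{12}$$
Set $M_*=1$ in idle iterations. By (11) and Jensen's inequality, every scheduler for the noiseless problem has $\mathbb EF_T\ge ce^{-y_mT/m}$ from unit initial errors $e^j$.

Now run any scheduler with noise from the errors $\Lambda e^j$. By linearity, its error at time $T$ is $\Lambda e_T^\circ+\xi_T$. Here $e^\circ_T$ is the noiseless trajectory from $e$, and $\xi_T$ is the noisy trajectory from zero, both under the same decisions.

These decisions define a scheduler for the noiseless problem, with the noise acting as private randomness. Summing over all decision sequences bounds $\mathbb E\|\xi_T\|^2$ independently of $\Lambda$. Hence $\liminf_{\Lambda\to\infty}\Lambda^{-2}\mathbb EF_T\ge ce^{-y_mT/m}$ for each $T$, and (2) forces $\gamma\le y_m$.

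*Achievability.* Rule (7) minimizes $R=\|B'\|_\theta/\|B\|_\theta$. If $R>1$, then every $M_j$ exceeds $1$ and $R\le M_1$. Therefore
$$\mathbb E(R-1)^+\le C(1-c)^{m-1}\le m^{-2}.$$
By (10), for every $i$,
$$\min(R,1)\le e^{-x_i},\qquad x_i=\pi_i(\theta)(1-M_i^\theta)^+/\theta .$$

Suppose first that $\pi_i(\theta)\ge(\log^2m)/m$ for some $i$. With probability at least $c$ we have $M_i\le1/2$, and then $x_i\ge\pi_i(\theta)/2$. So $\mathbb E\min(R,1)\le1-c(\log^2m)/m$.

Otherwise all $x_i\le(\log^4m)/m$. We compare the rule with selection by quantile, a device from wireless scheduling [11]. Let $U_j$ be the distribution function of $M_j$ evaluated at $M_j$. The $U_j$ are independent and uniform.

If $M_j\le1$, then $U_j\ge cM_j^a$. If $M_j>1$, then $U_j\ge c$, and $1-U_j\le C/M_j$ by Markov's inequality. In both cases
$$M_j\le\psi(U_j),\qquad \psi(U)=CU^{1/a}/(1-U).$$
Let $i$ minimize $U_i$. This index is uniform and independent of the minimum value. The minimum has density $m(1-U)^{m-1}$, so $\mathbb E\psi(U_i)\le Cm^{-1/a}$. By Jensen's inequality and $1-e^{-y}\ge y-y^2/2$,
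$$\mathbb Ex_i\ge\frac{1-(Cm^{-1/a})^\theta}{\theta m}\ge\frac{a^{-1}\log m-C}{m}.$$
Also $e^{-x_i}\le1-x_i+x_i^2$ and $x_i^2\le1/m$.

In both cases $\mathbb ER\le1-(a^{-1}\log m-C)/m$. Iterate this inequality and apply Lemma 1(a). ∎

### C. Scheduling by the exact gain

The exact gain hardly distinguishes a good update from an excellent one, since both remove nearly all of a task's cost. It therefore restricts the competition to tasks whose costs are very close to the largest.

This suggests the answer. About $ms$ tasks should lie within a relative distance $s$ of the largest cost, and their best factor $M$ is about $(ms)^{-2/n}$. Equating this with $s$ gives $s=m^{-2/(n+2)}$. We now prove that this exponent is correct, beginning with a lemma that also applies to the estimated gain.

Set
$$\delta=\Big(\frac{\log^5m}{m}\Big)^{1/(a+1)},\qquad B_{\max}=\max_jB_j.$$
Call an iteration *poor* if $G_*<(1-\delta)B_{\max}$. If an iteration is not poor, then
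$$B_*\ge(1-\delta)B_{\max},\qquad D_*\le\delta.\tag{13}$$

**Lemma 3 (Poor iterations).** *Consider rule (3), (4) or (6).*

*(a) Starting with all $B_j=1$,*
$$\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb P(\text{iteration $k$ is poor})\le\frac{C}{\log^3m}.$$

*(b) Let $\mu\in[\delta,1/3]$. If $M_*\le\mu$ in every iteration that is not poor, then $\Gamma\ge(1-1/\log m)\log(1/\mu)$.*

*Proof.* For all three rules, $1-M_j\ge\beta(1-D_j)$ with $\beta=1$ or $\beta=16/27$. Let $q$ be the conditional probability that the iteration is poor. Put
$$p=\frac{2\log(2m)}\delta,\qquad X=\frac{\pi_{j^*}(p)}{4p}\,\mathbf 1\{G_*\ge0,\ M_*\le3/4\}.$$
When $G_*\ge0$, no size increases, and (10) gives $\|B'\|_p\le e^{-X}\|B\|_p$.

We first bound $\mathbb EX$ from below. Fix a task $j$ with $B_j\ge(1-\delta/2)B_{\max}$. The event that all other scores are below $(1-\delta)B_{\max}$ has probability at least $q$. It is independent of $\{D_j\le\delta/2\}$, which has probability at least $c\delta^a$. When both events occur, $G_j\ge(1-\delta)B_{\max}$, so $j$ is scheduled, and $M_j\le1-\beta/2\le3/4$.

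The tasks with $B_j<(1-\delta/2)B_{\max}$ have total weight $\sum\pi_j(p)\le me^{-p\delta/2}=1/2$. Hence
$$\mathbb EX\ge c\,q\,\delta^a/p\ge c\,q\,(\log^4m)/m.\tag{14}$$

Next consider the event $G_*<0$, on which every $D_j$ exceeds $1$. Let $i$ be a task of largest size. The scheduled size increases by
$$B_*(M_*-1)\le-\beta G_*\le-G_i\le B_{\max}D_i.$$
Thus both $\|B\|_p$ and $\|B\|_\theta$ grow by a factor of at most $\Omega=m^{1/\theta}(1+D_i)$. By independence,
$$\mathbb E[\Omega;\,G_*<0]\le Ce^{\log^3m}(1-c)^{m-1}\le m^{-2}.\tag{15}$$

For (a), inequalities (14) and (15) give
$$\mathbb E\log\frac{\|B'\|_p}{\|B\|_p}\le-c\,q\,\frac{\log^4m}{m}+m^{-2}.$$
Sum over time and compare with $\mathbb E\log\|B_T\|_p\ge-Ty_m/m$, which follows from (11) and (12).

For (b), use the Lyapunov function $W=\|B\|_\theta^{1-\theta}\|B\|_p^{\theta}$. In an iteration that is not poor, (13) gives $\pi_{j^*}(\theta)\ge(1-\delta)/m$. So by (10), on the event $G_*\ge0$,
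$$\frac{W'}W\le\exp\big(-z\mathbf 1\{\text{not poor}\}-\theta X\big),\qquad z=\frac{(1-\theta)(1-\delta)(1-\mu^\theta)}{\theta m}\le\frac{\log m}m .$$
For $0\le x\le1/2$ and $0\le y\le1$ we have $e^{-x-y}\le1-x+x^2-y/4$. Together with (14) and (15), this gives
$$\mathbb E\frac{W'}W\le1-(1-q)z+z^2-c\,q\,\frac{\log^2m}m+m^{-2}\le1-z+z^2+m^{-2}.$$
Lemma 1(a) now gives $\Gamma\ge mz-2(\log^2m)/m$. Put $\lambda=\log(1/\mu)\in[1,\log m]$. Then
$$mz\ge\lambda\Big(1-\theta-\delta-\frac1{2\log m}\Big),$$
and (b) follows for large $m$. ∎

**Theorem 2 (Exact gain).** *In the setting of Section II, the exact gain rule (3) and the distance gain rule (6) both satisfy*
$$\frac2{n+2}\big(\log m-5\log\log m\big)-1\ \le\ \Gamma\ \le\ \frac2{n+2}\log m+C.$$

*Proof.* For these rules $D=M$. The lower bound follows from (13) and Lemma 3(b) with $\mu=\delta$, since $1/(a+1)=2/(n+2)$.

For the upper bound, define
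$$\tau_j=1-\frac{\max_{i\ne j}G_i}{B_j},\qquad \bar\tau_j=\min(\tau_j^+,1).$$
The variable $\tau_j$ is independent of $M_j$. Almost surely, task $j$ is scheduled if and only if $M_j<\tau_j$. These events have total probability one, so Lemma 2(a) gives
$$\sum_j\mathbb E\bar\tau_j^{\,a}\le C,\qquad\text{and hence}\qquad\sum_j\mathbb P(\tau_j\ge t)\le Ct^{-a}\quad(0<t\le1).\tag{16}$$

Let $s=m^{-1/(a+1)}$, so that $ms=s^{-a}$. Call two distinct tasks *neighbors* if $|\log B_i-\log B_j|\le s$. Let $\Delta_j$ be the number of neighbors of $j$ before the update. We show that the scheduled task has few neighbors on average, and that a very small $M_*$ is unlikely unless it has many.

*Step 1: the scheduled task has few neighbors on average.* Let $\Delta_*'$ be its number of neighbors after the update. We consider two cases.

Fix $i\ne j$ and condition on $\tau_j$. On the range where $M_j<\tau_j$ and $M_j\le3/4$, Lemma 2(b) bounds the density of $\log M_j$ by $C\bar\tau_j^{\,a}$. The probability that $j$ is scheduled with $M_j\le3/4$ and ends up a neighbor of $i$ is therefore at most $Cs\bar\tau_j^{\,a}$. Summing over $i$ and $j$ and using (16), this case contributes at most $Cms$ to $\mathbb E\Delta'_*$.

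If $M_*>3/4$, then $G_*=B_*(1-M_*)\le B'_*/3$. Any neighbor $i$ after the update has $B_i\ge e^{-s}B'_*\ge\frac23B'_*$, and so
$$\tau_i=1-G_*/B_i\ge1/2.$$
By (16), this case contributes at most $C$.

Hence $\mathbb E\Delta'_*\le Cs^{-a}$. The number of neighboring pairs lies in $[0,m^2]$ and changes by $\Delta_*'-\Delta_*$ in each iteration. It follows that
$$\frac1T\sum_{k<T}\mathbb E\Delta_{*,k}\le Cs^{-a}+\frac{m^2}T.\tag{17}$$

*Step 2: a small factor requires many neighbors.* Put $b_j=s^{-a}+\Delta_j$. We claim that
$$\mathbb E\sum_{j:\ \tau_j>0}\frac1{b_j}\le C.\tag{18}$$
By (16), the tasks with $\tau_j\ge s/2$ contribute at most $s^a\cdot Cs^{-a}$ in expectation. The scheduled task contributes at most $1$.

Every remaining task has $0<1-G_*/B_j<s/2$, and hence $0<G_*<B_j\le e^sG_*$. These tasks are all neighbors of one another. If there are $l$ of them, each has $b_j\ge l$, so together they contribute at most $1$. This proves (18).

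A task can be scheduled only if $\tau_j>0$. By independence, Lemma 2(b) and (18), for every $t>0$,
$$\mathbb P(b_*M_*^a\le t)\le\sum_j\mathbb P(\tau_j>0)\,\mathbb P(M_j^a\le t/b_j)\le Ct.$$
Integrating this tail bound gives
$$a\,\mathbb E\log(1/M_*)\le\mathbb E\log(s^{-a}+\Delta_*)+C.$$

Finally, average over time and apply Jensen's inequality with (17):
$$\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\log\frac1{M_{*,k}}\le\frac1a\log(Cs^{-a})+C\le\frac{\log m}{a+1}+C.$$
The result follows from (11) and Lemma 1(b). ∎

Thus the exact gain attains asymptotically one third of the optimal exponent for scalar tasks, and one half for two-dimensional tasks.

### D. Practical scheduling scheme

For a given error $e$, the estimated gain is largest when $\varepsilon\hat He=\frac43e$. Such an update sends $e$ to $-e/3$. With many tasks to choose from, the scheduler can nearly always find an update of this kind.

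**Theorem 3 (Estimated gain).** *In the setting of Section II, the estimated gain rule (4) satisfies*
$$|\Gamma-\log9|\le\frac C{\sqrt{\log m}}.$$

*Proof.* By (8) and (13), every iteration that is not poor has
$$\tfrac19(1-4\sqrt\delta)^2\le M_*\le\tfrac19(1+4\sqrt\delta)^2 .$$
Lemma 3(b) therefore gives $\Gamma\ge\log9-C/\log m$.

In a poor iteration we use $\log(1/M_*)\le Y$. The Cauchy–Schwarz inequality and (12) give
$$\mathbb E\log\frac1{M_{*,k}}\le\log9+C\sqrt\delta+C(\log m)\sqrt{\mathbb P(\text{iteration $k$ is poor})}.$$
By concavity and Lemma 3(a), the long-run average of the last term is at most $C/\sqrt{\log m}$. Now apply (11) and Lemma 1(b). ∎

**Remark 1 (Implementation).** The limit $\log9$ occurs even without measurement noise. It arises because the same $\hat H$ both generates the update and weights the cost used to judge it. Rule (6) avoids this effect. Like (4), it takes $O(Nn)$ operations per task and reports one scalar, but by Theorem 2 its exponent grows as $\frac2{n+2}\log m$. For $N\ge n$, rule (7) attains the optimal exponent up to $O(1)$ at the price of one linear solve per task and iteration.

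### E. Other approaches in the literature: gradient magnitude

Among many tasks, the largest gradient usually produces a step that overshoots. As a result, adding tasks eventually slows this rule down.

**Theorem 4 (Gradient magnitude).** *In the setting of Section II, rule (5) satisfies $\Gamma\le C(\log m)^{-n}$.*

*Proof.* Start with all $B_j=1$. Let $l=\lceil m/2\rceil$, let $\nu$ be the $l$-th smallest size, and let $L$ be the sum of the $l$ smallest values of $\log B_j$. For every real $y$,
$$L\ge\sum_j\min(\log B_j,y)-(m-l)y,$$
with equality at $y=\log\nu$. Using this same $y$ after the update gives
$$L-L'\le V:=\min\Big\{\log^+\frac{\nu}{B_*M_*},\ \log^+\frac1{M_*}\Big\}.\tag{19}$$

Let $\zeta_j=\max_{i\ne j}\|g^i\|$. This is independent of the batch of task $j$. Almost surely, $j$ is scheduled if and only if $\|g^j\|>\zeta_j$. In the notation of Lemma 2, every task satisfies
$$\|g\|\ge e^T\hat He/\|e\|\ge c\|e\|v_1,\qquad v_1\sim\chi_N^2.\tag{20}$$
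At least $m/3$ tasks other than $j$ have size at least $\nu$, and $\mathbb P(\chi_N^2\ge\log m)\ge cm^{-2/3}$. So for a constant $c_1>0$, the event
$$\mathcal E_j=\{\zeta_j\ge c_1\sqrt\nu\log m\}$$
fails with probability at most $e^{-cm^{1/3}}$. Since $\mathbb E\log^+(1/M_j)\le C$, these failures contribute at most $Cme^{-cm^{1/3}}$ to $\mathbb EV$ in total.

We claim that on $\mathcal E_j$,
$$\mathbb E\big[V\mathbf 1\{j^*=j\}\mid\zeta_j\big]\le C(\log m)^{-n}\,\mathbb P(j^*=j\mid\zeta_j).\tag{21}$$
If $\|e^j\|\le\varepsilon_j\zeta_j/2$ and $j$ is scheduled, its new error has norm at least $\varepsilon_j\zeta_j/2\ge\sqrt\nu$. Then $V=0$.

Otherwise $\zeta_j<2\|e^j\|/\varepsilon_j$, and (20) gives $\mathbb P(j^*=j\mid\zeta_j)\ge c$. In this case we also have $B_j\ge c\nu\log^2m$, so Lemma 2(b) yields
$$\mathbb E\log^+\frac\nu{B_jM_j}=\int_0^\infty\mathbb P\Big(M_j<\frac\nu{B_j}e^{-y}\Big)dy\le C\Big(\frac\nu{B_j}\Big)^a\le C(\log m)^{-n}.$$
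This proves (21).

Summing over $j$ gives $\mathbb EV\le C(\log m)^{-n}$. Since $\log F_T\ge L_T/l-C$ and $l\ge m/2$, the result follows from (19) and Lemma 1(b). ∎

## IV. Comparison with Round Robin

**Example 1.** Let every task have $H=I$ and $\varepsilon=N/(N+n+1)$. Since $\mathbb E\hat H^2=\frac{N+n+1}NI$, an update chosen without looking at the data satisfies
$$\mathbb E\|e-\varepsilon g\|^2=\frac{n+1}{N+n+1}\|e\|^2+\frac{\varepsilon^2\sigma^2n}N .$$
Serving the tasks in turn therefore gives, for every $m$,
$$\Gamma=\log\Big(1+\frac N{n+1}\Big).$$
By Theorem 4, round robin has a larger exponent than the gradient magnitude rule for all large $m$. If $N>8(n+1)$, then by Theorem 3 it also has a larger exponent than the practical rule of [1] for all large $m$. Rules (3), (6) and (7) eventually outperform round robin by a factor of order $\log m$.

**Remark 2 (Range of the results).** This does not conflict with the experiments in [1], where the exact and estimated gains are compared for two tasks over one iteration. Our separations need many tasks and many iterations. The threshold $m_0$ can be very large when the stepsize is small or when $n$ or $N$ is large, since nearly exact updates can then be rare. With noise, the exponent describes the approach to the floor from distant initial weights.

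## V. Concluding Remarks

For many Gaussian regression tasks of fixed dimension and batch size, the best scheduler has convergence exponent $\frac2n\log m+O(1)$. Choosing the largest exact gain attains the asymptotic fraction $n/(n+2)$ of this value. The gain estimate of [1] has an exponent that tends to $\log9$, while a different score of the same computational cost recovers the leading-order exponent of the exact gain.

We have not determined the noise floors of these rules, and they may be ranked differently from the exponents. Also open are the second-order term in Theorem 2, a matching lower bound in Theorem 4, and whether a score computed from the current batch can be optimal when $N<n$.

## References

[1] K. Gatsis, "Adaptive scheduling for machine learning tasks over networks," arXiv:2101.10007, 2021.

[2] K. Gatsis, "Linear regression over networks with communication guarantees," arXiv:2103.04140, 2021.

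[3] R. Knopp and P. A. Humblet, "Information capacity and power control in single-cell multiuser communications," *Proc. IEEE ICC*, 1995.

[4] P. Viswanath, D. N. C. Tse, and R. Laroia, "Opportunistic beamforming using dumb antennas," *IEEE Trans. Inf. Theory*, vol. 48, no. 6, 2002.

[5] M. M. Amiri, D. Gündüz, S. R. Kulkarni, and H. V. Poor, "Update aware device scheduling for federated learning at the wireless edge," *Proc. IEEE ISIT*, 2020.

[6] J. Nutini, I. Laradji, and M. Schmidt, "Let's make block coordinate descent converge faster: Faster greedy rules, message-passing, active-set complexity, and superlinear convergence," arXiv:1712.08859, 2017.

[7] J. Haddock and A. Ma, "Greed works: An improved analysis of sampling Kaczmarz–Motzkin," arXiv:1912.03544, 2019.

[8] "Are greedy task orderings better than random in continual linear regression?" arXiv:2510.19941, 2025.

[9] B. T. Polyak, *Introduction to Optimization*. Optimization Software, 1987.

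[10] W. Liu, B. Dai, A. Humayun, C. Tay, C. Yu, L. B. Smith, J. M. Rehg, and L. Song, "Iterative machine teaching," arXiv:1705.10470, 2017.

[11] D. Park, H. Seo, H. Kwon, and B. G. Lee, "Wireless packet scheduling based on the cumulative distribution function of user transmission rates," *IEEE Trans. Commun.*, vol. 53, no. 11, 2005.
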